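# Would the Ticket Have Grown by Itself? Planted Tickets Are Sparser Than Natural Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Planting a sparse network inside a random one gives pruning algorithms a known solution to aim for. We ask whether an equally sparse solution would have been there without planting. We answer this for the radius function behind the `Circle` benchmark of Fischer and Burkholz. At accuracy $\epsilon=e^{-T}$, an optimal planted ticket has $\Theta(T)$ weights. We prove that a random ReLU network can match this order only if its width is at least a fixed power of $1/\epsilon$, and that such a width suffices at depth $\Theta(T)$. At widths polynomial in $T$, every ticket needs $\Omega(T^{3/2}/\log T)$ weights, whatever its architecture and depth. The proof rests on a small-ball inequality: if the neurons of any network with $O(T)$ neurons receive independent random gains, it approximates a given curved function with probability at most $e^{-\Omega(T^2)}$. This order is optimal. Limits on ticket sparsity can thus be fundamental, even for one explicit function of two variables.

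## 1 Introduction

A strong lottery ticket is a subnetwork of a randomly initialized network that solves a task without training (Ramanujan et al., 2020). Such tickets provably exist (Malach et al., 2020; Pensia et al., 2020), but those that are constructed or found are much larger than the best hand-made networks. Fischer and Burkholz (2022) asked whether this is a limitation of algorithms or of pruning itself. They designed very sparse networks, planted them in random ones, and observed that pruning algorithms do not recover them as strong tickets. They concluded that the limitation is likely algorithmic.

This experiment shows that algorithms miss tickets that are present. It leaves open whether tickets of the planted size are present in a network that nobody has modified. Showing that the planted weights are improbable does not settle the matter, since some other subnetwork might compute the same function by a different method.

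We settle the question asymptotically for the radius $\|x\|_2$, which the `Circle` ticket computes by repeated mirroring. Unless the random network is extremely wide, no subnetwork is as sparse as the planted one.

**Contributions.** 1) We prove a small-ball inequality for ReLU networks of arbitrary architecture with random gains. 2) We deduce an upper bound on the probability that any sparse ticket exists, uniformly in the depth. 3) We determine the widths at which natural tickets match planted ones up to a constant factor. 4) We determine the optimal order of the ticket size among tickets with $O(T)$ neurons of in-degree at least two. For unrestricted tickets, a gap between our upper and lower bounds remains.

### 1.1 Related work

Following the lottery ticket hypothesis of Frankle and Carbin (2019), existence proofs have replaced each target weight by a few random ones (Malach et al., 2020; Orseau et al., 2020; Pensia et al., 2020). Natale et al. (2024) control the size of the resulting tickets through subset sums of fixed cardinality. Our construction is an instance of their approach, with a second moment argument that goes back to Lueker (1982). The new part of this paper is the lower bound.

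The lower bounds for weight pruning of Pensia et al. (2020), Natale et al. (2024) and Kumar and Natale (2025) compare the number of masks with the number of distinguishable targets. They show that some member of a large class is hard, and give no information about one prescribed function. Ferré et al. (2026) do treat a fixed target, a single ReLU, but only for neuron pruning in one hidden layer. To our knowledge, no earlier result separates natural from freely chosen sparsity for an explicit function under weight pruning at unrestricted depth.

Approximating the circle by mirroring goes back to Ben-Tal and Nemirovski (2001), and was used for ReLU networks by McCane and Szymanski (2017). Counting linear pieces shows that $\Omega(T)$ parameters are necessary (Telgarsky, 2016; Yarotsky, 2017). Typical random networks have few pieces (Hanin and Rolnick, 2019), but a ticket is selected from exponentially many candidates and need not be typical. One step of our proof uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001).

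### 1.2 Notation

Let $\phi(z)=\max(z,0)$. The mother network has two inputs, $L$ weight layers, hidden ReLU layers of width $n\ge2$, and one linear output. Its weights and biases are independent and uniform on $[-1,1]$. Up to an output scaling, this is the initialization in the existence theorem of Fischer and Burkholz (2022).

An *$\epsilon$-ticket* is a network $f$, obtained by setting parameters to zero, such that
$$\sup_{x\in[-1,1]^2}\big|\lambda f(x)-\|x\|_2\big|\le\epsilon\quad\text{for some }\lambda\in\mathbb R .$$
Its *size* is the number of remaining parameters. A hidden neuron is *branching* if it keeps at least two incoming parameters, counting its bias. We write $s_{\rm nat}$ for the smallest size of an $\epsilon$-ticket, with $s_{\rm nat}=\infty$ if there is none. We write $s_{\rm plant}$ for the same minimum when parameter values may be chosen freely. Throughout,
$$T=\log(1/\epsilon),\qquad \tau=T/\log n,$$
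logarithms are natural, and $\epsilon$ is sufficiently small. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Existence of lottery tickets without planting

### 2.1 Upper bound on existence probability

We first study a model with much less randomness than the mother network. Fix any feedforward network on $[0,1]$, with arbitrary real weights and with skip connections allowed:
$$z_v=\beta_v(x)+\sum_{u<v}w_{vu}a_u,\qquad a_v=\gamma_v\,\phi(z_v),\qquad f=z_o. \tag{1}$$
Here each $\beta_v$ is affine and $o$ is the output neuron. Only the *gains* $\gamma_v$ of the hidden neurons are random. Their logarithms are independent and uniform on $[0,1]$.

**Theorem 1 (Random gains).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $y\in C^2[0,1]$ satisfy $1\le y\le2$ and $|y''|\ge\kappa>0$, and let $\epsilon\le\epsilon_0(\kappa)$. If the network (1) has at most $rT$ hidden neurons, where*
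$$r\ge1,\qquad r^2\log(2r)\le c_0T, \tag{2}$$
*then*
$$\mathbb P\big(\exists\lambda:\ \|\lambda f-y\|_\infty\le\epsilon\big)\le\exp\Big(-\frac{c_0T^2}{r\log(2r)}\Big).$$

The proof is in Appendices A.1–A.4. The idea is to find about $T/(r\log 2r)$ inputs at which the network must be lucky separately. The difficulty is that changing one gain can switch many later neurons, and these might repair the error. A union bound over their states can cost $2^{rT}$ per input, far more than the factor $\epsilon$ to be gained.

We therefore assign to each input a set of $O(r)$ neurons. Either their gains can jointly move the output without switching any neuron, or the network is improbably sensitive to them. We then continue with inputs at which these neurons are off, so that their gains no longer matter. The curvature of $y$ keeps this process going.

For fixed $r\ge4$, the order $T^2$ cannot be improved. The network of Section 2.2 stays accurate when all its gains are within $\epsilon^C$ of one, which has probability $e^{-O(T^2)}$.

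Theorem 1 is strong enough to survive a union bound over all sparse masks.

**Theorem 2 (Upper bound on existence probability).** *Let $r$ satisfy (2) and let $s\ge1$. At every depth $L$, the mother network contains an $\epsilon$-ticket of size at most $s$ with at most $rT$ branching neurons with probability at most*
$$n^{8s}\exp\Big(-\frac{c_0T^2}{r\log(2r)}\Big).$$

Appendix A.5 contains the proof. With constants depending on the target, it applies to every function that is $C^2$ and not affine along some segment. This includes $x_1^2+x_2^2$ and the `Helix` task of Fischer and Burkholz.

### 2.2 Construction of planted and natural tickets

We recall the mirroring construction. Set $p_0=|x_1|$, $q_0=|x_2|$, $\vartheta_j=\pi/2^{j+1}$ and
$$p_j=p_{j-1}\cos\vartheta_j+q_{j-1}\sin\vartheta_j,\qquad q_j=|p_{j-1}\sin\vartheta_j-q_{j-1}\cos\vartheta_j| .$$
The vector $(p_j,q_j)$ has length $\|x\|_2$ and angle in $[0,\vartheta_j]$. Hence $|p_j-\|x\|_2|\le2\cdot4^{-j}$ on $[-1,1]^2$. After a first layer of four neurons $\phi(\pm x_1),\phi(\pm x_2)$, each step takes one layer of three neurons.

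Conversely, a network with $s$ parameters has at most $2^s$ affine pieces on the segment $\{1\}\times[0,1]$. A piece that is $\epsilon$-close to the radius has length $O(\sqrt\epsilon)$. Thus every $\epsilon$-approximation, planted or not, has size
$$s\ge T/2. \tag{3}$$
In particular, $s_{\rm plant}=\Theta(T)$ for $L=2\lceil T\rceil$ and $n\ge4$.

Without planting, each weight of this network can be assembled from $O(1+\tau)$ random ones (Appendix A.6).

**Theorem 3 (Natural tickets).** *Let $L=2\lceil T\rceil$ and $n\ge T^5$. With probability $1-O(1/T)$, there is an $\epsilon$-ticket of size at most $CT(1+\tau)$ with at most $4T$ branching neurons.*

### 2.3 The price of not planting

**Corollary 4.**

*(a) For every depth $L$ and width $n\ge2$, with probability at least $1-\sqrt\epsilon$,*
$$s_{\rm nat}\ge cT\Big(1+\sqrt{\tau/\log(2+\tau)}\Big).$$

*(b) For $L=2\lceil T\rceil$ and $n\ge T^5$, with probability $1-O(1/T)$,*
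$$c\Big(1+\sqrt{\tau/\log(2+\tau)}\Big)\le\frac{s_{\rm nat}}{s_{\rm plant}}\le C(1+\tau).$$
*Hence the ratio stays bounded as $\epsilon\to0$ if and only if $n\ge(1/\epsilon)^{\Omega(1)}$.*

*(c) In the setting of (b), fix $r\ge4$. With probability $1-O(1/T)$, the smallest $\epsilon$-ticket with at most $rT$ branching neurons has size $\Theta_r\big(T+T^2/\log n\big)$.*

For $n=T^5$, the planted size is $\Theta(T)$, while the natural size lies between $cT^{3/2}/\log T$ and $CT^2/\log T$. A mother network of depth $2\lceil T\rceil$ and width at most $T^{1/5}$ has only $O(T^{7/5})$ parameters. With high probability it contains no $\epsilon$-ticket at all, although width four suffices for planting.

Part (c) shows that the subset sum construction is optimal for this target unless one uses many more branching neurons than the planted ticket does.

## 3 Discussion & Conclusion

A planted ticket is a valid test of whether an algorithm finds what is present. Our results show that its size can be unattainable in an unmodified network. For the radius function, planting saves an unbounded factor whenever the width is subpolynomial in $1/\epsilon$, and no pruning algorithm can recover that factor.

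Three limitations remain. First, the statements are asymptotic, and the constants say nothing about the small networks used in experiments. Second, we treat approximation of the radius. The proof does not cover tickets that only classify the rings of the `Circle` task correctly. Third, we locate the threshold in the width but do not determine the ratio $s_{\rm nat}/s_{\rm plant}$ below it. We conjecture that it has order $1+\tau$, up to logarithmic factors, without the restriction in Corollary 4(c).

## References

- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.
- D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.
- J. Fischer and R. Burkholz. Plant 'n' Seek: Can you find the winning ticket? *ICLR*, 2022. arXiv:2111.11153.
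- J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
- S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.
- B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.
- A. Kumar and E. Natale. Quantization vs pruning: Insights from the strong lottery ticket hypothesis. arXiv:2508.11020, 2025.
- G. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, 1982.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
- B. McCane and L. Szymanski. Deep radial kernel networks. arXiv:1703.03470, 2017.
- E. Natale, D. Ferré, G. Giambartolomei, F. Giroire and F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754, 2024.
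- L. Orseau, M. Hutter and O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum. *NeurIPS*, 2020.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi and M. Rastegari. What's hidden in a randomly weighted neural network? *CVPR*, 2020.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Theory

In A.1–A.4 we work with the network (1) and set
$$H=rT,\qquad \eta=\epsilon^{1/2},\qquad \Lambda=\epsilon^{-1/10},\qquad \omega=\lceil Kr\rceil,\qquad \rho=\frac1{100r}.$$
The absolute constant $K$ is fixed in Lemma 6, before $c_0$. By (2), $\omega=O(\sqrt T)$ and $T\le H=O(T^{3/2})$. In particular, $C^\omega$ and $(H+1)^\omega$ are $\epsilon^{-o(1)}$.

### A.1 Sensitivity to the gains

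Fix an input $x$. A hidden neuron is *on* if $z_v>0$ and *off* otherwise. The *pattern* $\pi$ is the set of neurons that are on. A hidden or output neuron is *live* if $z_v\ne0$.

If the states of all neurons are held fixed according to $\pi$, then $z_v$ and $a_v$ become polynomials $z_v^\pi,a_v^\pi$ in the gains. They are affine in each gain and do not involve the gains of neurons that are off. All derivatives below refer to these polynomials. We call $x$ *regular* if $f(x)\neq0$ and $z_v^\pi$ is the zero polynomial for every $v$ that is not live. Since there are finitely many patterns, a fixed $x$ is almost surely regular whenever $f(x)\ne0$.

For a set $U$ of hidden neurons, regard their outputs $a_U$ as free variables and hold the other states fixed. Then
$$z_v=\alpha_v(x)+\sum_{u\in U}A_{vu}a_u. \tag{4}$$
The affine functions $\alpha_v$ and the matrix $A$ depend only on $U$, on $\pi\setminus U$, and on the gains outside $U$. Adding to $U$ a neuron that is off changes neither $\alpha$ nor the existing columns of $A$. For $U\subset\pi$, define
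$$D^U_{vu}=A_{vu}a_u/z_v\qquad(v\text{ live},\ u\in U).$$

For $u\in\pi$ we have $\log a_u=\log\gamma_u+\log z_u$, and $z_u$ depends only on earlier gains. Wherever all of $U$ is on, the map $\log\gamma_U\mapsto\log a_U$ is therefore injective, has a unit triangular Jacobian, and preserves Lebesgue measure. First-order changes $\nu$ of $\log\gamma_U$, $\sigma$ of $\log a_U$, and $\delta$ of the live $\log|z_v|$ are related by
$$\delta=D^U\sigma,\qquad \sigma_u=\nu_u+\delta_u\quad(u\in U). \tag{5}$$

**Lemma 5 (Large minors are rare).** *Fix $x$, $U$, the gains outside $U$, and $t\ge1$. The probability that $U\subset\pi$ and some minor of $D^U$ has absolute value at least $e^t$ is at most $C^H(t^{|U|}e^{-t}+e^{-t/2})$.*

*Proof.* Let $k=|U|$. Every nonzero affine function $\ell$ of one gain satisfies $\mathbb E|\ell|^{-1/2}\le C(\max_{[1,e]}|\ell|)^{-1/2}$. Let $p\not\equiv0$ be affine in each of $k$ gains. Integrate out the variables one at a time, each time comparing with the corresponding coordinate of a maximizer of $|p|$ on $[1,e]^k$. This gives $\mathbb E|p|^{-1/2}\le C^k(\max|p|)^{-1/2}$. By Markov's inequality,
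$$\mathbb P\big(|p|<e^{-t}\max|p|\big)\le C^ke^{-t/2}. \tag{6}$$

Now fix the pattern, the sign of $f$, and the rows $Q$ and columns $R$ of the minor. There are at most $C^H$ choices. We may assume $\det A_{QR}\ne0$. Consider the $k$ polynomials $(p_1,\dots,p_k)=(z_Q^\pi,a_{U\setminus R}^\pi)$ in $\gamma_U$. On the event in question, they are nonzero with fixed signs. By (4), their values determine $a_U$, and hence $\gamma_U$. The map $\log\gamma_U\mapsto(\log|p_i|)_i$ is thus injective on the event. Its Jacobian determinant has absolute value $|\det D^U_{QR}|\ge e^t$.

By (6), outside a set of probability $kC^ke^{-t/2}$, this map takes values in a fixed cube of side $t$. By change of variables, the rest of the event has probability at most $t^ke^{-t}$. ∎

### A.2 The probability of being accurate at one input

For regular $x$ and a hidden neuron $u$, define
$$b_u=\Big(e_u,\ \Big(\frac{\partial\log|z_v|}{\partial\log\gamma_u}\Big)_{v\text{ live and hidden}},\ \frac1\eta\,\frac{\partial\log|f|}{\partial\log\gamma_u}\Big),$$
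where $e_u$ is a standard basis vector indexed by the hidden neurons. The vector $b_u$ has at most $2H+1$ coordinates.

A set $O$ of at most $\omega$ hidden neurons *exposes* $x$ if $x$ is regular, $O\subset\pi$, and at least one of the following holds.

- **(F)** The span of $\{b_u:u\in O\}$ contains a nonzero vector whose last coordinate is at least as large in absolute value as every other coordinate.
- **(V)** $|O|=\omega$, and the parallelepiped spanned by these vectors has volume at least $\Lambda^\omega$.

**Lemma 6 (Exposed inputs are rarely accurate).** *Let $K$ be a sufficiently large absolute constant. Fix $x$, $O$, the gains outside $O$, and $y^*\ne0$. Then*
$$\mathbb P\big(O\text{ exposes }x\text{ and }|f(x)-y^*|\le3\epsilon|y^*|\big)\le\epsilon^{0.49}.$$

*Proof. Case (V).* By the Cauchy–Binet formula, some maximal minor of the matrix with columns $(b_u)_{u\in O}$ has absolute value at least $2^{-H-1}\Lambda^\omega$. Expand it along the rows that come from the vectors $e_u$, and remove the factor $1/\eta$ if it is present. We obtain sets $R\subset O$ and $Q$ with
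$$\Big|\det\frac{\partial\log|z_Q|}{\partial\log\gamma_R}\Big|\ge\eta\,2^{-H-1}\Lambda^\omega\ge e^t,\qquad t=(K/10-2)H.$$
This determinant equals $\det D^R_{QR}$, because $\log\gamma_R\mapsto\log a_R$ has Jacobian determinant one. Lemma 5 and a union bound over $R$ bound the probability by $2^\omega C^H(t^\omega e^{-t}+e^{-t/2})$. Since $\omega\log t=o(H)$, this is at most $e^{-H}\le\epsilon$ for $K$ large.

*Case (F).* Let $k=|O|$. We use the coordinates $a_O$, in which the probability of an event with $O\subset\pi$ is its measure under $\mu=\prod_{u\in O}da_u/a_u$. For a pattern $\pi\supset O$ and $j\in\mathbb Z^O$, let $P_{\pi,j}$ be the set of all $a_O$ with $\log a_O\in j+[-1,2]^O$ and
$$z_v>0\ \ (v\in\pi),\qquad z_v\le0\ \ (v\notin\pi\text{ hidden}),\qquad e^{-1}z_u\le a_u\le e^2z_u\ \ (u\in O).$$
Here $z$ is given by (4) with $U=O$. Each $P_{\pi,j}$ is bounded and convex, and $f(x)$ is affine on it.

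Forward evaluation shows that $a_O$ determines both the pattern and the gains $\gamma_O$. On these sets, $\log\gamma_O\in[-1,2]^O$. Each point lies in at most $4^k$ of the boxes, so
$$\sum_{\pi,j}\mu(P_{\pi,j})\le12^k. \tag{7}$$

Take an outcome that satisfies (F) and the accuracy condition. After normalizing, (F) and (5) give a direction with
$$|\delta_o|=\eta,\qquad |\delta_v|\le1\ \ (v\text{ live and hidden}),\qquad |\sigma_u|\le2\ \ (u\in O).$$
Replace each $a_u$, $u\in O$, by $a_u(1+t\sigma_u)$ with $|t|\le1/8$. Since (4) is affine, each live $z_v$ becomes exactly $z_v(1+t\delta_v)$. The other preactivations remain zero by regularity. Each $a_u$ and each ratio $a_u/z_u$ changes by a factor between $1/e$ and $e$. The whole segment therefore lies in $P_{\pi,j}$ for $j=\lfloor\log a_O\rfloor$. Along it, $f(x)$ sweeps an interval of length $\eta|f(x)|/4\ge\eta|y^*|/8$.

Suppose that an affine function has a range of length $\ell$ on a convex body in $\mathbb R^k$. Its density under the uniform distribution is then at most $k/\ell$, because the body contains the two cones joining any level section to a minimizer and a maximizer. So in every set $P_{\pi,j}$ that contains such a segment, the accuracy condition holds on at most a fraction $48k\epsilon/\eta$ of the Lebesgue measure. The density of $\mu$ varies by a factor of at most $e^{3k}$ on each set. By (7), case (F) has probability at most
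$$12^ke^{3k}\cdot48k\epsilon/\eta\le\epsilon^{1/2-o(1)}.$$
Adding the two cases proves the lemma. ∎

### A.3 Finding an exposed input

Let $G$ be a grid in $[0,1]$ with $|G|=\lceil e^{T/10}\rceil$ points and spacing $1/|G|$. Set $q=c_1T/\log(2r)$, where the absolute constant $c_1>0$ is small enough that $q\le H$ and
$$(eH/q)^{2q}\le e^{T/50}. \tag{8}$$
This is possible because $2q\log(eH/q)\le2c_1\big(2+\log_2(e/c_1)\big)T$.

Call a choice of gains *admissible* if

1. $\|\lambda f-y\|_\infty\le\epsilon$ for some $\lambda$;
2. all points of $G$ are regular;
3. at every point of $G$, all minors of all matrices $D^U$ have absolute value less than $\Lambda^q$.

In this subsection we fix admissible gains and one such $\lambda$. For $Y\subset G$, let $V(Y)$ be the set of neurons that are off at some point of $Y$.

Given $S\subset G$ and $x\in S$, start with $Y=S$ and $O=\emptyset$, and run the following procedure. The vectors $b_u$ are evaluated at $x$ throughout, and $x$ need not remain in $Y$.

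1. **Clean.** While some neuron is off on a positive fraction of $Y$ smaller than $\rho$, take the first such neuron and delete from $Y$ the points at which it is off.
2. **Select.** If $|O|<\omega$ and some $u\in V(Y)$ has $b_u$ at Euclidean distance more than $\Lambda$ from $\operatorname{span}\{b_v:v\in O\}$, add the first such $u$ to $O$. Keep in $Y$ only the points at which $u$ is off, and return to step 1. Otherwise stop.

If $u$ is off at $x$, then $b_u=(e_u,0,0)$ and $u$ is not selected. So at the end, all of $O$ is on at $x$ and off at every point of $Y$. Each selection keeps at least a fraction $\rho$ of $Y$. Each cleaning deletion keeps at least a fraction $1-\rho$ and removes a neuron from $V(Y)$. Finally, $Y$ depends on $x$ only through the ordered list $O$.

**Lemma 7 (Progress).** *If $|S|\ge e^{T/20}$, then for some $x\in S$ the procedure ends with $O$ exposing $x$, or with $|V(S)\setminus V(Y)|\ge T/50$.*

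*Proof.* Suppose that neither happens for any $x\in S$. We show that $y$ is close, at each point of $S$, to a member of a short list of affine functions.

*Step 1: the output is rigid.* Fix $x\in S$, with pattern $\pi$ and final sets $O,Y$. Put $V=V(Y)$, $U=V\cap\pi$ and $D=D^U$. Each selection multiplies the volume spanned by the selected vectors by more than $\Lambda$. As (V) fails, $|O|<\omega$. Hence each $b_u$ with $u\in U$ is within distance $\Lambda$ of their span.

Let $\sigma\in\mathbb R^U$ and $\delta=D\sigma$. Suppose that all entries of $\sigma$ and all hidden entries of $\delta$ are bounded in absolute value by $B$. Put $\nu_u=\sigma_u-\delta_u$. By (5), the vector $\sum_{u\in U}\nu_ub_u$ has last coordinate $\delta_o/\eta$, and its other coordinates are bounded by $2B$. It lies within distance $2H\Lambda B$ of the span of the selected vectors. As (F) fails,
$$|(D\sigma)_o|\le\eta\,(2B+4H\Lambda B)\le6H\Lambda\eta B. \tag{9}$$

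*Step 2: rigidity gives an affine approximation.* Among sets $Q$ of live hidden neurons and $R\subset U$ with $|Q|=|R|$, choose a pair that maximizes $|\det D_{QR}|/\Lambda^{|Q|}$. The empty pair is allowed and has value one. Thus $\Delta=|\det D_{QR}|\ge\Lambda^{|Q|}$, and admissibility gives $|Q|<q$. By maximality, minors in hidden rows of orders $|Q|-1$, $|Q|$ and $|Q|+1$ are bounded by $\Delta/\Lambda$, $\Delta$ and $\Lambda\Delta$, respectively.

Consider the vectors
$$\sigma^{(v)}=D_{QR}^{-1}e_v\quad(v\in Q),\qquad \tilde\sigma^{(u)}=e_u-D_{QR}^{-1}D_{Qu}\quad(u\in U\setminus R),$$
where vectors indexed by $R$ are extended by zero. By Cramer's rule, all their entries are bounded by one. So are the hidden entries of $D\sigma^{(v)}$. Each hidden entry of $D\tilde\sigma^{(u)}$ is zero or, up to sign, a minor of order $|Q|+1$ divided by $\Delta$. Hence (9) applies to all these vectors with $B=\Lambda$.

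Using (4) for $U$, define the row vector $\zeta=A_{oR}A_{QR}^{-1}$ and the affine function $h=\alpha_o-\zeta\alpha_Q$. Then
$$f(x)-h(x)=\sum_{v\in Q}\zeta_vz_v+\sum_{u\in U\setminus R}(A_{ou}-\zeta A_{Qu})a_u .$$
Divided by $f(x)$, these $|U|\le H$ terms are exactly $(D\sigma^{(v)})_o$ and $(D\tilde\sigma^{(u)})_o$. Since $|\lambda f(x)|\le3$, we obtain
$$|y(x)-\lambda h(x)|\le\epsilon+18H^2\Lambda^2\eta\le\epsilon^{1/4}. \tag{10}$$

*Step 3: few affine functions occur.* The neurons of $V\setminus U$ are off at $x$, so we may compute $h$ from (4) for $V$ in place of $U$. Thus $h$ is determined by $V$, $\pi\setminus V$, $Q$ and $R$. We count these data as $x$ ranges over $S$.

The set $V$ is determined by the ordered list $O$, which has at most $(H+1)^\omega$ values. All neurons outside $V(S)$ are on at $x$, and $|V(S)\setminus V|<T/50$. So given $V$, there are at most $2^{T/50}$ values of $\pi\setminus V$. By (8), there are at most $e^{T/50}$ pairs $(Q,R)$.

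For any three grid points, $y$ differs at the middle one from the chord through the other two by at least $\kappa/(2|G|^2)>2\epsilon^{1/4}$. Each $h$ therefore satisfies (10) at no more than two grid points. It follows that
$$|S|\le2(H+1)^\omega\,2^{T/50}e^{T/50}<e^{T/20},$$
a contradiction. ∎

### A.4 Random gains: Proof of Theorem 1

*Reduction to admissible gains.* If the network is accurate, then $f\neq0$ on $G$, and regularity holds almost surely. Apply Lemma 5 with $t=qT/10$, and take a union bound over $x\in G$ and $U$. Since $t\ge cT^2/\log T$, we have $H\log t=o(t)$. The bound on minors therefore fails with probability at most $e^{-qT/30}$. It remains to bound the probability that the gains are admissible.

*Admissible gains have many exposed inputs.* Let
$$N=\Big\lfloor\frac{T}{50\,\omega\log(1/\rho)}\Big\rfloor,\qquad m=\lceil N/2\rceil.$$
If $c_0$ is small enough, (2) gives $N\ge100r$ and $N\ge T/\big(700(K+1)r\log(2r)\big)$.

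Start with $S=G$ and apply Lemma 7 for $N$ rounds, each time replacing $S$ by the resulting $Y$. The sets $V(Y)$ only shrink, so there are at most $H$ cleaning deletions over all rounds. There are at most $N\omega$ selections. Every set that occurs thus has size at least
$$|G|(1-\rho)^H\rho^{N\omega}\ge e^{T/10-T/50-T/50}\ge e^{T/20},$$
and the lemma remains applicable. Its second alternative occurs at most $H/(T/50)=50r\le N/2$ times.

Take $m$ rounds in which the first alternative occurs, in their order, and a point $x_*$ of the final set. This yields points $x_1,\dots,x_m,x_*\in G$ and sets $O_1,\dots,O_m$ of size at most $\omega$ such that the following event $E_j$ holds for each $j$:

- $O_1,\dots,O_{j-1}$ are off at $x_j$, and $O_1,\dots,O_m$ are off at $x_*$;
- $O_j$ exposes $x_j$;
- $y_j^*:=f(x_*)y(x_j)/y(x_*)$ is nonzero, and $|f(x_j)-y_j^*|\le3\epsilon|y_j^*|$.

The last item follows from $\lambda f/y\in[1-\epsilon,1+\epsilon]$. The sets $O_j$ are disjoint, since $O_j$ is on at $x_j$ while the earlier sets are off there.

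*The probability of a fixed tuple.* Now fix the points and disjoint sets, and let the gains be random again. Changing the gains of neurons that are off at an input changes nothing in the computation at that input. Therefore $E_j$ does not depend on the gains in $O_1,\dots,O_{j-1}$. Moreover, once the gains outside $O_j$ are fixed, either $E_j$ is impossible or $y_j^*$ is a fixed nonzero number.

By Lemma 6, $E_j$ has probability at most $\epsilon^{0.49}$ conditionally on the gains outside $O_j$. Integrating over the gains in $O_1$, then over those in $O_2$, and so on, gives
$$\mathbb P(E_1\cap\dots\cap E_m)\le\epsilon^{0.49m}.$$

As $m\ge50$, there are at most $|G|^{m+1}(H+1)^{\omega m}\le\epsilon^{-0.11m}$ tuples. The probability in Theorem 1 is thus at most $e^{-qT/30}+e^{-mT/3}$. This is at most $\exp\big(-c_0T^2/(r\log 2r)\big)$ for $c_0$ small enough. ∎

### A.5 Absence of sparse tickets: Proof of Theorem 2

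*Counting masks.* Discard all parameters that do not lie on a path to the output. Explore what remains breadth-first from the output. For each neuron reached, list its incoming parameters and then a stop symbol. This encodes the mask by at most $2s+1$ symbols from an alphabet of size $n+2$. After padding with stop symbols, we see that there are at most $(n+2)^{2s+1}\le n^{6s}$ masks, at any depth.

*Introducing gains.* Fix a mask with $s'\le s$ parameters and at most $rT$ branching neurons. Let $\mathcal T\subset[-1,1]^{s'}$ be the set of parameter values that make it an $\epsilon$-ticket. Give each branching neuron a gain in $[1,e]$. Let $\theta^\gamma$ be obtained from $\theta$ by multiplying the incoming parameters of each such neuron by its gain.

For fixed $\gamma$, the set $\{\theta:\theta^\gamma\in\mathcal T\}$ lies in $[-1,1]^{s'}$ and has volume at least $e^{-s}\operatorname{vol}(\mathcal T)$. Averaging over $\gamma$ gives
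$$\mathbb P(\theta\in\mathcal T)\le e^s\sup_\theta\ \mathbb P_\gamma(\theta^\gamma\in\mathcal T).$$

*Applying Theorem 1.* Fix $\theta$ and restrict the input to $(1,x)$ with $x\in[0,1]$. A hidden neuron that is not branching outputs zero or a fixed multiple of its single nonnegative source. Eliminating these neurons leaves a network of the form (1) with at most $rT$ hidden neurons. The target becomes $y(x)=\sqrt{1+x^2}$, which satisfies $1\le y\le2$ and $y''\ge1/3$. Theorem 1, the union bound over masks, and $e^s\le n^{2s}$ complete the proof. ∎

For another target that is $C^2$ and not affine along a segment, shorten the segment so that no input coordinate changes sign, $y''$ stays away from zero, and a fixed multiple of $y$ lies in $[1,2]$. The same argument then applies, with $\epsilon$ changed by a constant factor.

### A.6 Natural tickets: Proof of Theorem 3

**Lemma 8 (Sparse subset sums).** *Take $k$ blocks of $N$ independent uniform variables on $[-1,1]$. Let $|w|\le1/2$ and $0<\xi\le1/4$. Except with probability $4k^2/N+4k/(\xi N^k)$, one can choose one variable from each block so that the sum is within $\xi$ of $w$.*

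*Proof.* A sum $\Sigma$ of $k-1$ such variables is symmetric, unimodal and supported in $[-k,k]$. Hence $\mathbb P(|\Sigma|\le1/4)\ge1/(4k)$, and a sum of $k$ variables has density at least $1/(8k)$ on $[-3/4,3/4]$. Each choice therefore succeeds with probability $p\ge\xi/(4k)$.

Disjoint choices are independent. Two distinct choices both succeed with probability at most $p\xi$, as one sees by conditioning on everything except a variable that occurs only in the second. At most a fraction $k/N$ of all pairs overlap. The number $Z$ of successful choices thus satisfies
$$\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac kN\cdot\frac\xi p+\frac1{pN^k},$$
which gives the claim. ∎

Let $J=\lceil T\rceil$. Starting from the four values $\phi(\pm x_1),\phi(\pm x_2)$, the network of Section 2.2 computes $p_J$ with matrices $W_1,\dots,W_J$ and has error at most $\epsilon/2$. Each matrix has at most three rows, at most four columns, and entries in $[-1,1]$. Set $\xi=6^{-J}\epsilon/30$. If every entry is changed by at most $2\xi$, each matrix changes by at most $8\xi$ in operator norm and has norm at most $5$. The output then changes by at most $8\sqrt2\,J\,5^{J-1}\xi\le\epsilon/2$.

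We realize such a perturbation of $W_j$, divided by four, in layers $2j-1$ and $2j$. Prune all biases. Split layer $2j-1$ into four groups of $\lfloor n/4\rfloor$ neurons, one for each possible source of $W_j$. A neuron that keeps only the edge from its source, with weight $\alpha>0$, outputs $\alpha$ times that source. In the first layer, a weight $\pm\alpha$ from $x_i$ gives $\alpha\phi(\pm x_i)$.

Fix an entry $w$ of $W_j$. For a neuron in the relevant group, let $\beta$ be its weight to the receiving neuron in layer $2j$. Call it *usable* if $\alpha\in[1/2,1]$ and $|\alpha\beta|\le1/2$. This happens independently across the group, with probability at least $1/8$. Conditionally on it, $2\alpha\beta$ is uniform on $[-1,1]$. Except with probability $e^{-cn}$, at least $n/64$ neurons are usable.

Apply Lemma 8 to the variables $2\alpha\beta$ with target $w/2$, with $k=\lceil C\tau\rceil$ and $N=\lfloor n/(64k)\rfloor\ge\sqrt n$. We have $k=O(T)$, $n\ge T^5$, $\xi=e^{-O(T)}$ and $N^k\ge e^{CT/2}$. For $C$ large, the failure probability is $O(T^{-2})$. On success, $k$ paths of two edges have total weight within $\xi/2$ of $w/4$.

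A union bound over the at most $12J$ entries gives failure probability $O(1/T)$. Keep only the chosen paths and take $\lambda=4^J$. The result is an $\epsilon$-ticket of size at most $24Jk=O(T(1+\tau))$. Only the at most $3J\le4T$ neurons used in even layers can be branching. ∎

### A.7 The price of not planting: Proof of Corollary 4

Suppose that $r$ satisfies (2) and
$$1\le s\le\frac{c_0T\tau}{16\,r\log(2r)}. \tag{11}$$
Then the bound of Theorem 2 is at most $\exp\big(-c_0T^2/(2r\log2r)\big)\le e^{-rT/2}\le\sqrt\epsilon$.

For (a), take $r=\frac14\sqrt{c_0\tau/\log(2+\tau)}$. If $r<1$, the claim follows from (3). Otherwise $2r\le2+\tau$ gives $r^2\log(2r)\le c_0\tau/16\le c_0T$. So (2) and (11) hold with $s=rT$. A ticket of size at most $rT$ has at most $rT$ branching neurons, and hence $s_{\rm nat}>rT$ with probability at least $1-\sqrt\epsilon$.

Part (b) follows from (a), Theorem 3 and $s_{\rm plant}=\Theta(T)$. Both bounds on the ratio stay bounded exactly when $\tau$ does, that is, when $\log n=\Omega(T)$.

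For (c), a fixed $r$ satisfies (2) once $\epsilon$ is small. The lower bound follows from (11) and (3), and the upper bound is Theorem 3. ∎
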